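\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathptmx,amsmath,amssymb}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\GO}{\texttt{go}}
\newcommand{\LOOP}{\texttt{loop}}

\title{\LARGE \bf Gridlock Without Relays: Liveness Guarantees and Their Limits for Autonomous Vehicles on Single-Lane Roads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local driving rules are known to bring every vehicle to its destination when there are too few vehicles to fill the shortest loop of the road network. We ask how far this sparsity condition can be relaxed on single-lane roads. Vehicles keep their routes, may be delayed for any finite time, see only nearby traffic and their next few turns, and can change their signals only when they move. We first give a protocol for any network of $n$ road segments that is safe and completes any finite number of trips, provided each segment ends in $2\lfloor\log_2 n\rfloor+4$ initially clear grid points and has at least one more. All other points may be occupied. We then show that a growing overhead is unavoidable. To serve all bounded-degree networks, deterministic protocols that see a bounded number of segments and keep a bounded number of vehicles on each need segments of length $\Omega(\log n/\log\log n)$. Finally, if trips may be cancelled without notice, then no deterministic protocol in this model is safe and live on a Manhattan grid whose size exceeds a fixed polynomial in the range of sight.
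\end{abstract}

\section{Introduction}
Driving rules for autonomous vehicles have to exclude gridlock as well as collisions. A collision is a local event. A loop of waiting vehicles, on the other hand, can be far longer than any of them can see, and from the inside it looks like an ordinary queue.

Cai, Phan-Minh, Chung and Murray \cite{cai} give a protocol in which each agent acts on the contents of a bubble around it. They prove liveness when the number of agents satisfies $N<M-1$, where $M$ is the number of grid points on the shortest loop, and they leave the prevention of loop deadlock open. If agents may start anywhere, some such bound is forced, since $M$ agents can start in a deadlock. The remaining question is whether local rules can keep traffic that starts with room to spare from ever locking up.

Existing methods for fixed routes use information from outside the bubble. One-step look-ahead avoids deadlock among resources of capacity at least two \cite{rlf}, and OpenRing \cite{openring} recently carried this over to first-in-first-out lanes. Its guard follows a chain of full segments of unbounded length. The drinking-philosophers method of \cite{sahin} needs a channel between any two robots whose paths meet. In packet networks, deadlocks can be found and removed by relaying control messages among blocked nodes \cite{jaffe,akp}. Node-local packet controllers \cite{merlin,toueg} need no such messages, but they let packets overtake one another inside a node. The lower bounds for those controllers \cite{toueg,cypher} do not cover agents that watch their neighbors and remember what they saw.

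We study agents that cannot relay: a standing agent tells its neighbors nothing new. The token counts of \cite{cai} are signals of this kind. We restrict attention to single-lane roads and deterministic protocols, reveal routes only as far as the bubble extends, and let the environment delay any agent for any finite time. In this model we obtain three results.
1) There is a safe protocol that completes any finite number of trips on any network of $n$ segments, if $O(\log n)$ points at the end of each segment start out clear. On segments of length $\ell$ in an arbitrarily large network, it handles $2^{\Omega(\ell)}$ agents at a time.
2) On general bounded-degree networks, the segment length it needs is optimal up to a factor $O(\log\log n)$ among protocols with bounded radius and bounded occupancy. Without those two bounds, the range of sight must still grow with $n$.
3) If trips may be cancelled, then a sparsity condition polynomial in the range of sight is necessary on large Manhattan grids.
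The networks in the second result are not grids, and we prove no lower bound for Manhattan grids without cancellations.

Several ideas are borrowed. Rotating a blocked cycle through spare storage comes from deadlock resolution in packet networks \cite{jaffe,akp}. Our ranks adapt the leader election methods of Peterson \cite{peterson} and of Korach, Kutten and Moran \cite{kkm}. Signalling by motion appears in \cite{chatting}. Joining two quiet systems into a ring is the idea of Burns's lower bound for leader election \cite{burns}. His message count does not suffice here, because flowing traffic keeps bringing in agents with new moves to spend.

\section{Road Network Environment}
We work with the segment-level graph that \cite{cai} uses in its liveness proof.

\begin{definition}[Road Network]
A road network is a directed graph $\mathfrak R=(RS,E)$ without self-loops, with $RS=\{1,\dots,n\}$. Each node $e$ is a one-way, single-lane \emph{segment} with grid points $1,\dots,\ell_e$. An edge $(e,f)$ allows a step from the last point of $e$ to the first point of $f$. A \emph{source} has no incoming edge and a \emph{sink} has no outgoing edge. The \emph{distance} between segments is their graph distance with directions ignored.
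\end{definition}

\begin{definition}[Manhattan Grid]
The Manhattan grid of side $s$ has $s\times s$ intersections, one segment in each direction between adjacent intersections, and a source and a sink (driveways) at each intersection. Every movement except a U-turn is allowed.
\end{definition}

\section{Agent Class}
\subsection{Agent Attributes}
An agent occupies one grid point. It has a unique ID and a \emph{route}, which is a finite directed walk ending in a sink. A \emph{move} advances it one point along its route, and a move from the last point of the sink takes it out of the network. This is the lowest positive speed in \cite{cai}. At this speed braking stops an agent at once, so inertia plays no role.

Each agent shows a \emph{signal}, an arbitrary word that is initially blank. The signal can change only in a step in which the agent moves. Its \emph{token count} is the number of steps since it last moved or, if it has not moved, since it appeared.

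\subsection{Limits on Agent Perception}
Fix an integer $\rho\ge1$. The \emph{bubble} of an agent consists of the segments within distance $\rho$ of its own. Its \emph{visible state} consists of its ID, position, signal, token count and the next $\rho$ segments of its route. In every step an agent observes the visible states of all agents in its bubble, including its own.

\begin{definition}[Protocol]
A protocol of radius $\rho$ is a deterministic rule by which an agent either stays, or requests a move together with the signal to show afterwards. The rule may depend on the whole road network, the time, the agent's ID and everything the agent has observed so far.
\end{definition}

In particular, an agent learns its own route turn by turn. There is no limit on memory, computation or signal length.

\section{Discrete-Time Game with Delays}
Each time-step has three parts.
\begin{enumerate}
\item Agents observe their bubbles and make their requests.
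\item The environment grants or denies each request. Granted moves take place simultaneously.
\item The environment may spawn agents, with routes of its choice, on vacant first points of sources.
\end{enumerate}
An execution is \emph{legal} if each agent is denied only finitely often. Denials stand for unplanned braking and for the traffic lights that keep crossing movements apart. The liveness theorem of \cite{cai} has no arbitrary delays, and our lower bounds depend on them.

\begin{definition}[Safety and Liveness]
A protocol is \emph{safe} if two agents never share a grid point in a legal execution. It is \emph{live} if every agent leaves the network in every legal execution with finitely many agents in total. It has \emph{occupancy} $B$ if no segment other than a source ever holds more than $B$ agents.
\end{definition}

In the game \emph{with cancellations}, the environment may also remove any agents in the third part of a step, as when a passenger ends a trip early. Removed agents count as having left. Only Theorem~\ref{thm:grid} concerns this game.

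\section{The Agent Protocol}
\label{sec:protocol}
The first agent in each queue is given a short stretch of road along which it can creep forward, changing its signal at each move. The agents use these few signals to decide whether they are on a loop of full segments. If they are, they all advance into the next segment.

\subsection{Segment Layout}
The protocol has an integer parameter $L\ge1$ and requires $\ell_e\ge 2L+3$. Let
\[ c_e=\ell_e-2L-2, \]
and write $|e|$ for the number of agents on $e$. The segment is \emph{full} if $|e|\ge c_e$ and \emph{overfull} if $|e|>c_e$. Its \emph{stop point} is point $c_e+1$, and $2L+1$ points lie beyond it. The foremost agent on $e$ is the \emph{leader} of $e$ if it is at or beyond the stop point. The next segment on a leader's route is its \emph{target}.

\subsection{Signals}
The signals are blank, $\GO$, $\LOOP$ and the \emph{labels}. A label has a \emph{rank} $k\in\{0,\dots,L-1\}$ and a \emph{name} $a\in RS$, and it is either marked or unmarked. We give $\LOOP$ rank $L$, and taking rank $L$ always means showing $\LOOP$. An agent turns its signal blank when it enters a new segment.

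A \emph{feeder} of the leader of $e$ is a leader with target $e$ that shows a label or $\LOOP$. A leader that has copied its current rank and name from a feeder remembers that agent as its \emph{donor}.

\subsection{Action Selection Strategy}
An agent whose next point is occupied stays. Any other agent requests the move given by the first rule that applies, and stays if none does.
\begin{enumerate}[label=R\arabic*)]
\item An agent that has not reached the stop point moves on.
\item A leader showing $\GO$ moves on. A leader showing $\LOOP$ moves on if
(a) its segment is overfull or one of its feeders shows $\LOOP$, and
(b) its target is not full or the leader of its target shows $\LOOP$.
\end{enumerate}
The other rules concern a leader of a segment $e$ that shows neither $\GO$ nor $\LOOP$.
\begin{enumerate}[label=R\arabic*),start=3]
\item \emph{Claim.} It moves and shows $\GO$ if $e$ is a sink. It does the same if its target $f$ is not full, no leader with target $f$ shows $\GO$ or $\LOOP$, and $e$ is the lowest-numbered segment whose leader has target $f$.
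\item \emph{Start.} If it is blank and $e$ is full, it moves and takes rank $0$ and name $e$, unmarked.
\item \emph{Copy.} If it shows a label and has a feeder of higher rank, it moves and takes that feeder's rank and name, unmarked. Ties go to the lowest-numbered segment.
\item \emph{Promote.} Suppose it has rank $k$ and name $a$, and some feeder of rank $k$ either is marked and has a name less than $a$, or has name $a$ and is not its donor. Then it moves and takes rank $k+1$ and name $e$, unmarked and with no donor.
\item \emph{Mark.} Suppose it is unmarked with rank $k$ and name $a$, and some feeder of rank $k$ either has a name greater than $a$, or is marked and has name $a$. Then it moves and marks its label.
\end{enumerate}

Give a signal of rank $k$ the value $2k$, plus one if it is marked. Rules R5--R7 increase this value, which never exceeds $2L$, and R3 is unavailable at value $2L$. A leader therefore uses R3--R7 at most $2L+1$ times, starting from the stop point. All these moves fit on its own segment, and a leader can leave the segment only by R2.

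\section{Formal Guarantees}
The guarantees hold for every road network under the following assumptions.
\begin{enumerate}
\item Every segment has $\ell_e\ge 2L+3$.
\item Initially the agents on each segment $e$ stand on distinct points among its first $c_e$ points.
\item Either $n<2^L$, or fewer than $2^L$ agents are present at every time.
\end{enumerate}

\subsection{Safety Guarantee}
\begin{theorem}[Safety]
\label{thm:safe}
Under Assumptions 1--3, the protocol of Section~\ref{sec:protocol}, which has radius $2$, is safe. No segment $e$ other than a source ever holds more than $c_e+1$ agents.
\end{theorem}

We outline the argument here and prove it in the Appendix. Behind a waiting leader that is not on a loop there is a tree of waiting leaders, and this tree can only grow. Rank $k$ requires a tree of size $2^k$. So only leaders on a loop can show $\LOOP$, and each spare place is used by at most one of them.

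\subsection{Liveness Guarantee}
\begin{theorem}[Liveness in Dense Traffic]
\label{thm:live}
Under Assumptions 1--3, the protocol of Section~\ref{sec:protocol} is live.
\end{theorem}

The proof, also in the Appendix, shows that labels on a loop of full segments cannot settle below rank $L$. Once that rank appears it spreads around the loop, and every leader on the loop advances.

With $L=\lfloor\log_2n\rfloor+1$ there is no separate condition on the number of agents. If the segments have length $\ell$, a fraction $1-(2L+2)/\ell$ of all points may be occupied at the start. On a Manhattan grid of any size we may instead take $L=\lfloor(\ell-3)/2\rfloor$, for $\ell\ge5$. Under Assumption~2, the condition $N<M-1=4\ell-1$ is then replaced by $N<2^{\lfloor(\ell-3)/2\rfloor}$.

\subsection{Replacing Signals by Token Counts}
Both theorems remain true without explicit signals. Number the $Q=2nL+3$ signals and divide time into frames of $Q$ steps. Each agent evaluates the rules at the start of a frame. It requests its move only in the step of that frame whose number is its new signal. Agents beyond the stop point have moved, so their signals can be read from their token counts and the clock. All other agents are blank. Each frame thus reproduces one step of the original game, and legal executions correspond to legal executions.

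\section{Limits on Liveness Guarantees}
The next two theorems apply to all protocols, including those designed for the given network. The network starts empty.

\subsection{General Road Networks}
\begin{theorem}[Necessary Room]
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\ell,\rho,B\ge1$ be integers and let $X=\rho^2\ell B$. There is a road network with at most $(2X)^{CX}$ segments, all of length $\ell$ and of in- and out-degree at most $2$, on which no protocol of radius $\rho$ and occupancy $B$ is both safe and live.
\end{theorem}

Serving all networks with at most $n$ segments of length $\ell$ therefore requires
\[ \rho^2\ell B=\Omega(\log n/\log\log n). \]
Our protocol achieves $\rho=B=2$ with $\ell=2\lfloor\log_2n\rfloor+5$. Every safe protocol has occupancy $\ell$, so in all cases the range of sight must satisfy $\rho\ell=\Omega(\sqrt{\log n/\log\log n})$.

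The idea is as follows. Take two trees of queues, each with many entrances, and lead the outlet of each to an entrance of the other. Neither outlet knows which of its own entrances lies on the resulting loop. To avoid gridlock, one tree must either push agents into the other or draw agents forward at many of its own entrances. It must do so even when the loop is not closed. In both cases some tree becomes more crowded, and the environment can repeat this until the tree would overflow.

\subsection{Manhattan Grids with Cancellations}
\begin{theorem}[Necessary Sparsity]
\label{thm:grid}
There is an absolute constant $C$ with the following property. Let $r=\rho\ell$, and take a Manhattan grid of side at least $Cr^{15}$ with segments of length $\ell$. In the game with cancellations, no protocol of radius $\rho$ is both safe and live, even if at most $Cr^{30}$ agents are ever present at once.
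\end{theorem}

For $\rho=2$ and large $\ell$, the smallest of these grids satisfies Assumptions 1 and 3 with any number of agents. On that grid, gridlock is avoidable if all trips are completed and unavoidable if agents may be taken off the road. The reason is that cancellation can erase the evidence of a push, so one tree of queues can be made to push many times. Both theorems are proved in the Appendix.

\section{Conclusion and Future Work}
On single-lane roads with fixed routes, a logarithmic reserve on each segment can replace the sparse traffic condition, using no information beyond the bubble, a clock and segment numbers. For general networks, at bounded radius and occupancy, the segment length needed is determined up to a factor $O(\log\log n)$. When trips can be cancelled, a sparsity condition is unavoidable in this model even on Manhattan grids.

Three questions remain. First, we do not know whether constant radius and segment length suffice on Manhattan grids without cancellations. Second, Theorem~\ref{thm:live} covers finitely many trips and does not exclude the starvation of one agent under endless arrivals. Third, we have not treated travel times, lane changes, randomized protocols, or lower bounds for agents that know their whole routes.

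\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Safety Lemmas}
A \emph{jam} is a cycle of full segments in which each segment has a leader whose target is the next one. When a jam appears, its leaders form a \emph{crew}. A member is \emph{pending} in that crew from then until it leaves its segment. Thus every leader on a jam is pending. We prove the following invariants.
\begin{enumerate}[label=I\arabic*)]
\item Every agent showing $\LOOP$ is pending, and no pending leader shows $\GO$.
\item Leaders that are pending or show $\GO$ have distinct targets. The target of a leader showing $\GO$ is not full.
\item No leader is pending in two crews. Let $q$ be the member after $p$ in a crew, and let $f$ be the segment that $q$ led when the crew formed. Within this crew:
\begin{enumerate}[label=(\alph*)]
\item if both are pending, then $|f|=c_f$;
\item if only $q$ is pending, then $|f|=c_f+1$ and $q$ shows $\LOOP$;
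\item if only $p$ is pending, then $f$ is not full and $p$ shows $\LOOP$.
\end{enumerate}
\item A segment other than a source is overfull only as in I3(b).
\end{enumerate}
Invariant I3 has the following consequence.
\begin{itemize}
\item[$(*)$] The target of a pending leader either is not full, or is led by the next member of the same crew, which is also pending.
\end{itemize}

The first lemma shows that $\LOOP$ is never shown by mistake.

\begin{lemma}
\label{lem:rank}
Suppose I1--I4 hold at all times up to $t$, and let $v$ be a leader that is not pending at time $t$. Then $v$ does not show $\LOOP$ at time $t+1$.
\end{lemma}
\begin{proof}
We may assume that $v$ shows a label at time $t$. Throughout, we consider only what a leader has done on its present segment.
\begin{enumerate}
\item Let $u$ be a feeder of $v$ at a time $t'\le t$ when $v$ shows a label. Throughout $[t',t]$ the segment of $v$ is full and $v$ is not pending. By I2 and $(*)$, $u$ neither shows $\GO$ nor is pending in this interval. By I1 it does not show $\LOOP$. So $u$ is still a feeder of $v$ at time $t$, shows a label, and is not pending.

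\item Let $U$ consist of $v$, its feeders at time $t$, their feeders, and so on. Step 1 applies inductively to every member. Hence every label taken by a member, up to and including the present step, was computed from labels of members. The feeder relation on $U$ is a tree rooted at $v$, since otherwise $v$ would lie on a jam. By Assumption 3, $|U|<2^L$.

\item Call a pair (rank, name) a \emph{tag}. A tag is created once, by R4 or R6, and passes from a leader only to its parent in the tree. Its past and present holders therefore form a directed path. In particular, if a feeder and its parent hold the same tag, then that feeder is the donor. So the second alternative of R6 never occurs in $U$.

\item A leader holds at most one tag of each rank. For a tag $x$, let $\sigma(x)$ be the tag of the same rank held at some time by the parent of the last holder on the path of $x$, if there is such a tag. If a feeder holds $x$ while its parent holds a different tag $y$ of the same rank, then the feeder is the last holder and $\sigma(x)=y$. Call $x$ \emph{rising} or \emph{falling} according as $\sigma(x)$ has a greater or a smaller name.

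\item Consider a promotion from rank $k$. It is caused by a marked feeder whose tag $x$ is rising. By R7, the first mark on $x$ was caused by a falling tag $z$ with $\sigma(z)=x$. The tag $z$ determines $x$, and $x$ determines the promoted leader, which is promoted from rank $k$ only once. Distinct promotions thus use distinct rising tags and distinct falling tags.

\item Consequently there are at most half as many tags of rank $k+1$ as of rank $k$. There are $|U|<2^L$ tags of rank $0$, so rank $L$ is never reached in $U$.
\end{enumerate}
\end{proof}

\begin{lemma}
\label{lem:inv}
Invariants I1--I4 always hold.
\end{lemma}
\begin{proof}
Initially there are no leaders and no overfull segments. Assume the invariants up to time $t$. We first check them at time $t+1$ for the existing crews.
\begin{enumerate}
\item Only leaders showing $\GO$ or $\LOOP$ change segments. By I1 and I2, at most one of them has any given target. By Lemma~\ref{lem:rank}, a leader that starts to show $\LOOP$ is pending.

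\item Suppose a leader claims $f$ by R3. It is the only one to do so, and nobody enters $f$ in this step. No pending leader has target $f$, because by I3 it would show $\LOOP$ and prevent the claim. In particular, the claimant is not pending. Also, the target of a leader already showing $\GO$ can receive no other agent, so it does not become full before that leader enters. This preserves I1 and I2.

\item Let $p,q,f$ be as in I3, with both pending. Only $p$ can enter $f$ and only $q$ can leave it. If $p$ alone crosses, then $q$ shows $\LOOP$ by R2(b), which gives I3(b). If $q$ alone crosses, then by R2(a) one of its feeders shows $\LOOP$. That feeder is $p$ by I1 and I2, which gives I3(c). If both or neither cross, then $|f|=c_f$.

\item If only $q$ is pending, then I1, I2 and $(*)$ show that nobody can enter $f$. So I3(b) persists until $q$ leaves, after which $|f|=c_f$. If only $p$ is pending, then only $p$ can enter $f$. So I3(c) persists until it does, after which $|f|\le c_f$.

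\item An agent entering a full segment does not show $\GO$, so it is pending, and step 3 applies. Together with step 4, this preserves I4.
\end{enumerate}
Finally, consider a jam at time $t+1$. If one of its leaders is already pending, then by $(*)$ the jam consists of that leader's crew and is not new. Otherwise its segments are not overfull, by I4. They are not targets of leaders showing $\GO$, by I2, or of previously pending leaders, by $(*)$. In particular, its own leaders do not show $\GO$. Distinct jams are disjoint, so adding the new crews preserves I1--I4.
\end{proof}

\subsection{Safety Proof}
\begin{proof}
We prove Theorem~\ref{thm:safe}. Agents move only to vacant points. Two agents could request the same point only by entering the same segment, which I1 and I2 exclude. The bound on $|e|$ follows from I3 and I4. The rules refer only to an agent's segment, its predecessors, the target and the target's predecessors. These all lie within distance $2$.
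\end{proof}

\subsection{Liveness Proof}
\begin{proof}
We prove Theorem~\ref{thm:live}. Finitely many agents make finitely many moves, so from some time on nobody moves or appears. After that time no agent requests a move, since it would repeat the request and be denied forever. Suppose some agent remains.
\begin{enumerate}
\item By R1, every nonempty segment has a leader. Moreover, if the first point of $f$ is occupied, then so are points $1,\dots,c_f+1$, and $f$ is overfull. Hence a leader whose target is not overfull is never blocked by an occupied point. By I2 and R2, nobody shows $\GO$.

\item Suppose that all members of some crew are pending and none shows $\LOOP$. By R4 they all show labels, so each is a feeder of the next. By R5 their ranks are equal.
\begin{enumerate}
\item If their names are not all equal, take a maximal run of consecutive members with the least name. By R7 the first member of the run is marked, and hence all of them are. Then R6 applies to the member after the run.
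\item If their names are all equal, take a member that was earliest to acquire this tag. Its predecessor in the crew is not its donor, since a donor held the tag strictly earlier. Again R6 applies.
\end{enumerate}
Both cases are contradictions.

\item Suppose that some crew has a pending member. By step 2, one of its members has crossed or shows $\LOOP$. If a member $p$ has crossed or shows $\LOOP$, and the next member $q$ is pending, then $q$ shows $\LOOP$. This follows from I3(b) in the first case and from R4 and R5 in the second. Going around the crew, every pending member shows $\LOOP$. By I3 each of them satisfies R2(a) and R2(b), and its target is not overfull. It requests a move, a contradiction.

\item So nobody is pending, and nobody shows $\GO$ or $\LOOP$. By R3, no leader is on a sink and every leader has a full target. Each such target has a leader. Following targets leads to a jam, whose leaders are pending. This contradicts step 3.
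\end{enumerate}
\end{proof}

\subsection{Probing Lemma}
For the lower bounds, all segments have length $\ell$. We fix a protocol of radius $\rho$, assume that it is safe and live from the empty network, and play the environment.

To \emph{hold} an agent is to deny its requests, and to \emph{release} it is to grant them. Since the protocol is deterministic, we may extend routes during play, as long as each is specified $\rho$ segments ahead or up to a sink. Every finite play below is the beginning of a legal execution, obtained by completing the routes and releasing everybody. Safety and the occupancy bound therefore hold in it.

A \emph{gate} is a directed path of $2\rho$ segments. The first $\rho$ form its \emph{outer half} and the others its \emph{inner half}. A move \emph{touches} a gate if it starts or ends there. A \emph{district} consists of $K$ gates leading into a \emph{core}, which is a tree of segments directed toward its root. Our routes enter a district only at the start of a gate and leave it only from the root.

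Let $w=2\rho\ell+1$. An agent on the $p$th grid point of a gate has weight $p$, and an agent in the core has weight $w$. The \emph{load} of a district is the total weight of its agents. Each move that touches one of its gates raises the load by one. Each agent that leaves the core or is cancelled lowers it by at most $w$. Nothing else changes it.

We use the following setting. All agents are on a subnetwork $H$ that is a forest when directions are ignored. Districts $i$ and $j$ lie in different components of $H$, and the agents of every other component can be routed to sinks within it. Each gate $z$ of $j$ has a \emph{connector}. This is a directed path outside $H$, with a source attached, that completes a road from the core of $i$ to $z$. Likewise, each gate $y$ of $i$ has a connector that completes a road from the core of $j$.

Adding the connectors of $y$ and $z$ closes one cycle. Cutting $y$ and $z$ between their halves then splits its component into two \emph{sides}, $A_i$ containing the core of $i$ and $A_j$ containing the core of $j$. We require, for all $y$ and $z$:
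\begin{itemize}
\item[(S)] Every segment of $H$ or of these two connectors that is within distance $\rho$ of a side lies in that side, in $y$, or in $z$.
\end{itemize}

The \emph{probe of $z$} is the following continuation of play. Spawn an agent on the source of the connector of $z$, with an ID determined by the source and the time, and route it through $z$. Extend routes by a fixed convention, given in each application, that keeps agents on $H$ and the connector and sends those leaving the core of $i$ toward $z$. Release the agents on the component of $i$, on the connector, and on the part of $H$ that is attached to the outer half of $z$ when $z$ is cut, including that half. Hold all others.

The probe \emph{hits} if $z$ is ever touched. It \emph{stirs} a gate of $i$ if that gate is ever touched. Probes of the gates of $i$ are defined symmetrically.

\begin{lemma}
\label{lem:probe}
For every gate $y$ of $i$ and every gate $z$ of $j$, the probe of $z$ hits or stirs $y$, or the probe of $y$ hits or stirs $z$.
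\end{lemma}
\begin{proof}
Suppose not. Spawn both agents and release everybody forever. Route $A_i$ as in the probe of $z$, route $A_j$ as in the probe of $y$, and send the other components to their sinks.

We claim by induction on time that neither $y$ nor $z$ is touched, and that each side is in the same state as in its probe, memories included. Up to the present step nobody has moved in $y$ or $z$ in any of the three plays, so the visible states there agree. By (S), each agent on a side sees what it sees in that side's probe. It makes the same request, which is granted in both plays and touches neither gate. Every agent that could touch $y$ or $z$ is on a side, so the claim persists.

Each agent stays within a tree and thus moves finitely often, so the routes can be completed. The resulting execution is legal and has finitely many agents. The two spawned agents never enter the gates on their routes, which contradicts liveness.
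\end{proof}

\subsection{Proof for General Road Networks}
We prove Theorem~\ref{thm:lower}. Let $R=8(2\rho+1)wB$, so that $72\le R\le72X$. Let $K$ be the power of two in $[R^3,2R^3)$ and let $P=K^R$. The network has $P$ districts, joined as follows.
\begin{enumerate}
\item Each core is a complete binary in-tree of $K-1$ segments, with two gates leading into each leaf.
\item The root of core $i$ leads into a \emph{trunk}, a path of $\rho$ segments. The trunk leads into a complete binary out-tree with one leaf for each of the $PK$ gates of the network. The leaves for the gates of $i$ itself are sinks.
\item Each gate is preceded by a complete binary in-tree with one leaf for each of the $P$ districts.
\item For each district $i$ and each gate $z$ of another district, a \emph{link} of $\rho$ segments joins leaf $z$ of the out-tree of $i$ to leaf $i$ of the in-tree of $z$. A separate source leads into the first segment of each link.
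\end{enumerate}
All in- and out-degrees are at most $2$. The number of segments is $O(\rho P^2K)$, which is at most $(2X)^{CX}$ for a suitable $C$. The road from a core to a gate of another district has
\[ \lambda=2\rho+2+(2R+1)\log_2K\le3R\log_2K \]
segments. Since $8wB\le R/3$ and $\log_2K\le R$, we have
\begin{equation}
\label{eq:leak}
wB\lambda\le R^3/8\le K/8.
\end{equation}

The connectors are the links with their sources. The subnetwork $H$ consists of everything except the connectors not yet used. Initially it is a forest with one component per district.

The routing convention is as follows. An agent entering the trunk of a district is routed to a sink of that district, unless the district is probing a gate $z$. In that case it is routed through $z$ to the end of the next trunk, as is the spawned agent.

Passing through an unused link takes $\rho+1$ edges. So any path of length at most $\rho$ between used segments consists of used segments. Each half of a gate has $\rho$ segments, and (S) follows.

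\begin{lemma}
\label{lem:merge}
Suppose $H$ is a forest and $K$ districts in distinct components each have load at least $\varphi$. In finite time, the environment can raise the load of one of them to at least $\varphi+K/8$. It adds links only among these districts, keeps $H$ a forest, and moves no agent in any other component.
\end{lemma}
\begin{proof}
Consider all probes among the $K$ districts that start from the present state.
\begin{enumerate}
\item Suppose a probe from some district $i$ never hits and stirs at least $K/4$ gates. Run it until that many have been touched. Every agent that has left the core of $i$ meanwhile is still on the road to the probed gate, so there are at most $B\lambda$ of them. By \eqref{eq:leak}, the load of $i$ has risen by at least $K/8$.

\item Otherwise, let $h_{ij}$ be the number of gates of $j$ whose probe from $i$ hits. Counting the pairs $(y,z)$ in Lemma~\ref{lem:probe} gives
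\[ K^2\le Kh_{ij}+Kh_{ji}+2K\cdot K/4. \]
So $h_{ij}\ge K/4$ or $h_{ji}\ge K/4$ for every pair of districts.

\item By averaging, some $j$ has $h_{ij}\ge K/4$ for at least $(K-1)/2\ge K/4$ districts $i$. Take $K/4$ of them, and greedily assign them distinct gates of $j$ that their probes hit.

\item Run these probes simultaneously, holding each released region from the moment its probe has hit. Their links join distinct components, so $H$ remains a forest. By the argument for (S), each released region sees only itself and its own probed gate, whose inner half is held. Each probe therefore runs as it would alone, and hits. The core of $j$ is held throughout, so the load of $j$ rises by at least $K/4$.
\end{enumerate}
\end{proof}

Start with all $P$ districts as candidates. In each round, divide the candidates into groups of $K$, apply Lemma~\ref{lem:merge} to the groups one after another, and keep the improved district of each group. The remaining candidates lie in distinct components. After $R$ rounds, one district has load at least
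\[ RK/8=(2\rho+1)KwB. \]
But a district has only $(2\rho+1)K-1$ segments, and each carries weight at most $wB$. This contradiction proves Theorem~\ref{thm:lower}.

\subsection{Proof for Manhattan Grids}
We prove Theorem~\ref{thm:grid}. Here $w\le3r$. Let
\[ m=10^9r^6,\qquad k=2000r^2m,\qquad K=k^2. \]
We use a coarse lattice of intersections spaced $6\rho$ blocks apart. A \emph{street} is the straight directed road between two adjacent lattice points. It has $6\rho$ segments and holds at most $6r$ agents. In lattice coordinates, a district is laid out as follows, where $1\le a,b\le k$.
\begin{enumerate}
\item The gates are the middle thirds of the streets from $(b,2a-1)$ to $(b,2a)$.
\item The core consists of the last thirds of these streets, the rows from $(k,2a)$ to $(0,2a)$, and the column from $(0,2k)$ to $(0,1)$.
\item A trunk street runs from $(0,1)$ to the \emph{exit} $(0,0)$.
\item The connector of a gate starts with the driveway source at the \emph{entrance} $(k+1,0)$. It runs north to $(k+1,2a-1)$, west to $(b,2a-1)$, and along the first third of the gate's street. It uses at most $3k$ streets.
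\end{enumerate}
The gates and core lie on at most $4K$ streets, so
\begin{equation}
\label{eq:cap}
\text{load}\le 72r^2K<(m^2-1)m.
\end{equation}

Place $m^2$ districts in an $m\times m$ array with spacing $3k$, leaving a margin of two lattice units. This fits in a grid of side $O(\rho km)=O(\rho r^{14})$, which has $O(r^{30})$ grid points. These estimates give the two bounds in the theorem.

For any two districts $i$ and $j$ there are two vertex-disjoint lattice paths, called \emph{links}, from the exit of each to the entrance of the other. They otherwise avoid all districts, and each has at most $10km$ streets. If $i$ is west of $j$ in the same row, the link from $j$ runs one unit below the row and the link from $i$ runs two units below it. If $i$ is in a higher row than $j$, the link from $i$ runs one unit below the row of $i$, two units west of the array, and two units below the row of $j$. The link from $j$ then runs one unit below the row of $j$, one unit west of the array, and two units below the row of $i$.

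While we work with $i$ and $j$, the forest $H$ consists of all gates, cores and trunks, the driveway sinks at the exits, and these two links. An agent entering the trunk of $i$ or $j$ is routed along the link and the next street, which is common to all connectors at that entrance. When it enters that street, it is routed through the probed gate to the end of the next trunk, as is the spawned agent. Agents entering other trunks are routed to the sinks there.

To check (S), note that segments at distance at most $\rho$ have endpoints fewer than $\rho$ blocks apart. If both are in use, they lie on one street or within $\rho$ blocks of one lattice point. The sides and the other components share no lattice point. So two such segments can belong to different pieces only if they lie on opposite sides of the middle of $y$ or of $z$, and then both are in that gate.

\begin{lemma}
\label{lem:replay}
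Suppose all agents are in gates and cores, and districts $i$ and $j$ have load at least $\varphi$. With cancellations, the environment can raise one of these two loads to at least $\varphi+m$ in finite time. It changes no other district and ends with all agents in gates and cores.
\end{lemma}
\begin{proof}
We first construct a play, the \emph{rehearsal}, in stages. A gate is \emph{fresh} if it has not been touched in the rehearsal.
\begin{enumerate}
\item At the start of a stage all agents are on $H$, and the sets $Y$ and $Z$ of fresh gates of $i$ and $j$ each have more than $K/2$ elements. We claim that some probe of a fresh gate either hits or leaves the probing district with at most $K/2$ fresh gates. Otherwise no such probe hits, each probe of a gate in $Z$ stirs fewer than $|Y|-K/2\le|Y|/2$ gates in $Y$, and symmetrically. Some pair in $Y\times Z$ would then violate Lemma~\ref{lem:probe}.

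\item Run such a probe until one of the two events occurs. If it hits, cancel all agents on the connector and in the probed gate at the end of that same step, before anybody observes the move. End the rehearsal if either district has at most $K/2$ fresh gates or has scored $m$ hits. Otherwise begin a new stage. There are at most $2m$ stages.

\item Suppose a district ends with at most $K/2$ fresh gates. Then at least $K/2$ moves touched its gates. Of the agents it lost, at most $66rkm$ are on its trunk and link. In each stage, at most $18rk$ of them reached a connector and at most $2r$ were cancelled in a gate. So it lost at most $106rkm$ agents, and its load rose by at least
\[ K/2-318r^2km\ge K/4\ge m. \]
In this case we use the rehearsal itself.

\item Otherwise every stage ended with a hit, and one district, say $i$, hit $m$ distinct gates of $j$. We then use a different play from the same starting state, the \emph{replay}. Run the probes from $i$ during the same steps as before. During the stages in which $j$ probed, hold everybody and spawn nobody. Empty the connectors and the gates of $i$ at the same steps as before, but cancel nobody in the gates of $j$.

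\item We show by induction on time that the probes from $i$ run identically in both plays. Let $F$ be the component of $i$ in $H$. It suffices that every agent released by such a probe has seen the same things in both.
\begin{enumerate}
\item By (S), the only agents of $F$ that can notice a probe from $j$ before it hits are those in the probed gate. They are held in the replay. At the step of the hit, that gate is emptied in both plays. So the remaining agents of $F$ observe no difference.
\item A gate $z$ of $j$ is fresh when $i$ probes it. It was not probed earlier, since every earlier probe hit. In both plays, the agents in its outer half have therefore seen only the unchanged gate and the empty road leading to it.
\item The connector starts empty in both plays. During the probe, the released agents see only $F$, the connector and $z$. In particular, they do not see the gates of $j$ that were hit earlier.
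\end{enumerate}

\item In the replay, $m$ gates of $j$ are thus touched and $j$ loses no agent. Its load rises by at least $m$.
\end{enumerate}
In either case, finish by cancelling all agents outside gates and cores.
\end{proof}

Give each district a \emph{level}, initially $0$. We maintain that a district of level $h$ has load at least $hm$. As long as all $m^2$ levels are below $m^2-1$, two districts have the same level $h$. Apply Lemma~\ref{lem:replay} to them. Give level $h+1$ to the improved district and level $0$ to the other. Each such operation increases the sum of $2^{\text{level}}$ over all districts by one, so after finitely many operations some district reaches level $m^2-1$. Its load contradicts \eqref{eq:cap}, which proves Theorem~\ref{thm:grid}.

\end{document}
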